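# Environment Design with One Forward-Looking Agent

Claude

*Autonomous unpublished manuscript*

## Abstract

In environment design, an interested party learns how to influence an agent by changing its environment and watching its decisions. Zhang, Chen and Parkes [2009a] proved logarithmic convergence for a myopic agent. We remove their binary search factor and optimality gap and, for utilities linear in $d$ unknown parameters, the assumption of myopia. Against an agent with discounted horizon $\tau$, the standard remedy waits more than $\tau$ rounds after every experiment. We show that one wait is enough: incentive accuracy $\eta$ is reached in
$$\tau\ln(1/\eta)+O\big(\tau\log(dL)+d^3L^4\big)$$
rounds, where $L=\log_2(2d/\eta)$. The method uses no payments or menus, and the agent sends no messages. The first term is optimal, including its constant. For a sufficiently patient agent we also remove the convexity assumption, and for linear programming agents we induce the target decision exactly.

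## 1 Introduction

An agent who knows that it is being studied has reason to mislead. A contributor may withhold posts until a site raises its rewards. A shipper may avoid a good route in the hope that its toll will fall. In each case, today's decision is chosen partly for its effect on tomorrow's environment.

The framework of Zhang *et al.* [2009a] excludes such behavior. Their main result (their Theorem 3) concerns a myopic agent whose parameters lie in a $d$-dimensional cube of side $R$. Under a convexity condition, it comes within $\kappa$ of the best $2\epsilon$-robust goal value in
$$\Big\lceil\log_2\Big\lceil\tfrac{\mathcal G_u-\mathcal G_l}{\kappa}\Big\rceil\Big\rceil\Big(1+\big\lceil\log_b\lceil (R/\epsilon)^d\rceil\big\rceil\Big)$$
rounds, where $b=e/(e-1)$ and goal values lie in $[\mathcal G_l,\mathcal G_u]$. The authors call myopia restrictive and relax it only in a special case.

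In this paper, we first remove the leading factor and the loss $\kappa$ (Theorem 1). Our main contribution is a way to run any deterministic elicitation method against a forward-looking agent with linear utility (Theorem 2). It gives logarithmic convergence for every discount factor, with a coefficient on $\tau$ that is only logarithmic in the dimension (Theorem 3). We then drop convexity for very patient agents (Theorem 4), treat linear programs (Theorem 5), and prove a lower bound (Theorem 6).

### 1.1 Related work

The closest work is that of Haghtalab *et al.* [2022], who build on research in pricing [Amin *et al.*, 2013]. They show that delaying all reactions by $\lceil T_\gamma\ln(T_\gamma/\eta)\rceil$ rounds, where $T_\gamma=1/(1-\gamma)$, makes a $\gamma$-discounting agent respond $\eta$-optimally. In general this multiplies the number of rounds by the delay. Even after Theorem 1, it gives order $\tau\, d\log(R/\epsilon)\log(\tau/\eta)$ for large $\tau$. They obtain additive regret bounds in particular models by batching experiments. Our reduction needs no batching and applies to fully adaptive methods. Wu *et al.* [2025] also use delays. Han *et al.* [2023] and Zuo [2026] study principals who can offer menus. Zhang *et al.* [2009b] treat a patient agent in policy teaching.

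Several ingredients are borrowed. Theorems 1 and 5 use the sliding objective and shallow cuts of convex optimization [Grötschel *et al.*, 1988]. Lemma 2 is the determinant argument behind barycentric spanners and elliptical potentials [Awerbuch and Kleinberg, 2008; Abbasi-Yadkori *et al.*, 2011]. We also use signaling through actions [Aumann and Maschler, 1995], the revelation principle [Myerson, 1979], and the spherical scoring rule [Gneiting and Raftery, 2007]. The new step is to obtain the rewards, penalties and communication that these tools require from an arbitrary family of environments, without knowing which ones the agent likes.

## 2 The Environment Design Problem

### 2.1 Problem setup

The agent has unknown parameters $\theta^*\in\mathcal I\subseteq[0,R]^d$. In each round the interested party applies a change $\Delta$ to a fixed base environment and observes a decision $x$. The null change is $\Phi$. The known *agent function* $f(\theta,\Delta)$ lists the decisions that a myopic agent may take. The *goal function* is $\mathcal G(x,\Delta)$, set to $-\infty$ on inadmissible pairs. Experiments may have inadmissible outcomes, as they may in the original framework when a prediction fails.

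Let $C(\theta,\epsilon)$ be the open axis-aligned cube of side $\epsilon\le R$ centered at $\theta$.

**Definition 1.** A change $\Delta$ is *$\epsilon$-robust* at $\theta$ if $f(\cdot,\Delta)$ is constant on $C(\theta,\epsilon)$. Let $\mathcal G^\theta_\epsilon$ be the maximum of $\min_{x\in f(\theta,\Delta)}\mathcal G(x,\Delta)$ over such changes, assumed attained, or $-\infty$ if there are none.

This is the form in which the proof of Zhang *et al.* [2009a] uses robustness. Our benchmark is their $\mathcal G^*=\mathcal G^{\theta^*}_{2\epsilon}$. We use their conditions, with convexity required at every goal value.

- **(A1)** $C(\theta^*,\epsilon)\subseteq\mathcal I$.
- **(A2)** The set $\{\theta\in\mathcal I:\mathcal G^\theta_\epsilon\ge g\}$ is convex for every real $g$.
- **(A3)** Suppose $\Delta$ is $\epsilon$-robust at $\hat\theta$ and we observe $x\notin f(\hat\theta,\Delta)$. Then an oracle separates $C(\hat\theta,\epsilon)$ from the remaining candidates $\theta$ consistent with the observations. That is, it returns $h\neq0$ with $\langle h,\theta-\hat\theta\rangle\ge\frac\epsilon2\|h\|_1$ for all of them.

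To model foresight we need utilities.

**Definition 2.** An agent is *linear* if each change offers finitely many decisions, each *action* $a=(\Delta,x)$ has utility
$$u_\theta(a)=\phi_0(a)+\langle\theta,\phi(a)\rangle$$
for known $\phi_0$ and $\phi$, and $f$ returns the maximizing decisions. We normalize so that $|\phi_0(a)|+R\|\phi(a)\|_1\le1$. We assume that distinct decisions under one change have features $\phi$ at $\ell_1$ distance at least $\sigma\in(0,2/R]$.

The dependence of $\phi_0$ and $\phi$ on the change is arbitrary. An *$\eta$-best response* to $\Delta$ is a decision whose utility at $\theta^*$ is within $\eta$ of the best available under $\Delta$. A run of an elicitation method is *$\eta$-honest* if every observed decision is an $\eta$-best response.

### 2.2 The Myopic Formulation

We replace binary search by a threshold that rises with each success.

**Algorithm 1** (with parameter $s\le\epsilon$)

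1. Apply $\Phi$, observe $x$, and record $(x,\Phi)$. Set $g=\mathcal G(x,\Phi)$ and $P=\mathbb R^d$.
2. While $K=\{\theta\in\mathcal I\cap P:\mathcal G^\theta_\epsilon>g\}$ has volume at least $s^d$:
   - Let $\hat\theta$ be the centroid of $K$. Apply a change $\Delta$ attaining $\mathcal G^{\hat\theta}_\epsilon$ and observe $x$.
   - If $x\in f(\hat\theta,\Delta)$, record $(x,\Delta)$ and set $g=\mathcal G(x,\Delta)$.
   - Otherwise, obtain $h$ and intersect $P$ with $\{\theta:\langle h,\theta-\hat\theta\rangle>0\}$.
3. Return the last recorded pair.

**Theorem 1.** *Assume (A1) and (A2). Algorithm 1 uses at most $2+\lfloor d\log_b(R/s)\rfloor$ rounds. It returns a pair of value at least $\mathcal G^*$ in each of these cases:*

*(a) The agent is myopic, (A3) holds, and $s=\epsilon$.*

*(b) The agent is linear, the run is $\frac{\epsilon\sigma}4$-honest, $s=\epsilon/2$, and we use $h=\phi(\Delta,x)-\phi(\Delta,\hat x)$ with $\hat x\in f(\hat\theta,\Delta)$.*

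*Proof.* The set $K$ is a nested union of convex sets, so it is convex. Either update replaces it by a convex subset that misses its centroid. By Grünbaum [1960], every halfspace containing the centroid of a convex body contains at least $1/e$ of its volume. Each iteration therefore divides the volume by at least $b$, which gives the bound on rounds.

Suppose the final $g$ is below $\mathcal G^*$. Every $\theta\in C(\theta^*,s)$ has $C(\theta,\epsilon)\subseteq C(\theta^*,2\epsilon)$, so $\mathcal G^\theta_\epsilon\ge\mathcal G^*>g$. We claim that every cut satisfies $\langle h,\theta^*-\hat\theta\rangle\ge\frac s2\|h\|_1$, and hence preserves $C(\theta^*,s)$. In case (a) this follows inductively from (A3). In case (b), robustness and honesty give
$$u_{\hat\theta}(\Delta,x)-u_{\hat\theta}(\Delta,\hat x)\le-\tfrac\epsilon2\|h\|_1,\qquad u_{\theta^*}(\Delta,x)-u_{\theta^*}(\Delta,\hat x)\ge-\tfrac\epsilon4\|h\|_1,$$
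and we subtract. Thus $K$ always contains $C(\theta^*,s)$, contradicting termination. □

### 2.3 The Forward-Looking Formulation

From now on the agent is linear and maximizes $\mathbb E\sum_{t\ge0}\gamma^tu_{\theta^*}(a_t)$ for a known $\gamma\in(0,1)$. Its *horizon* is $\tau=1/\ln(1/\gamma)$, so that $1/(1-\gamma)\le\tau+1$.

The interested party commits to a *policy*. A policy chooses changes adaptively for $T$ rounds, possibly using public random draws, and then *settles* on one change forever. A play is *optimal* if each decision maximizes the agent's expected discounted utility from that history, with ties broken arbitrarily.

**Definition 3.** A policy is *$\eta$-correct* if, in every optimal play, it settles on a change $\Delta$ that has an $\eta$-best response $x$ with $\mathcal G(x,\Delta)\ge\mathcal G^*$.

Let $\mathcal A$ be any deterministic method that, on every sequence of responses, outputs a change within $N$ rounds. Fix $\eta\in(0,1/2]$. Let $\ell$ be the least even integer with
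$$\ell\ge\max\{100,\ 2N,\ 6(d+2)\log_2(\ell^5/\eta^2)\}.\tag{1}$$
Then $\ell=O(N+dL)$, where $L=\log_2(2d/\eta)$.

**Theorem 2.** *If $\tau\ge120\ell^2$, there is a policy with $T\le\tau\ln(\ell^7/\eta)$ that, for every $\theta^*\in[0,R]^d$ and every optimal play, settles on the output of some $\eta$-honest run of $\mathcal A$.*

The intuition is that an agent who finds it worthwhile to lie has two affordable decisions in one environment. It can use them to spell out a report, and we make doing so more attractive than lying. We begin with two lemmas.

**Lemma 1.** *A $T$-round policy for discount factor $\gamma^J$ can be simulated by a $JT$-round policy for discount factor $\gamma$, in such a way that optimal plays induce optimal plays.*

*Proof.* Apply each change $J$ times and observe $x_0,\dots,x_{J-1}$. Then draw $j$ with probability $\gamma^j/Z$, where $Z=\sum_{j<J}\gamma^j$, and pass $x_j$ to the original policy.

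Let $Q(x)$ be the optimal value of taking $x$ at the current history of the original game. We show by backward induction that values are multiplied by $Z$. This holds once the policy settles. If it holds at the next history, then playing $x_0,\dots,x_{J-1}$ is worth $\sum_j\gamma^jQ(x_j)$. The maximum is $Z\max Q$, attained exactly when every $x_j$ maximizes $Q$. □

Taking $J=\lfloor\tau/(120\ell^2)\rfloor$ reduces Theorem 2 to the case $120\ell^2\le\tau<240\ell^2$, which we assume until its proof is complete. Then $1/(1-\gamma)\le241\ell^2$. Divide time into *blocks* of $\ell$ rounds, numbered from $0$. Every round in the first $80\ell$ blocks has discount weight at least $e^{-2/3}>1/2$.

Put $n=d+2$ and $\delta=\eta^2/\ell^5$, so that (1) gives $2^{\ell/2}\ge\delta^{-3n}$. Let $E$ be the finite set consisting of $\Phi$ and all changes that $\mathcal A$ can apply or output. Let $u^*$ be the agent's highest utility for an action under a change in $E$. Define the *losses*
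$$\rho(a)=u^*-u_{\theta^*}(a)\in[0,2],\qquad \rho(\Delta)=\min_x\rho(\Delta,x),\qquad \omega=\max_{\Delta\in E}\rho(\Delta).$$
The agent minimizes its expected discounted loss. A change with $\rho(\Delta)=0$ is a *favorite*.

Let $\psi(a)=(1,\phi_0(a),R\phi(a))\in\mathbb R^n$. For a list $S=(a_1,\dots,a_k)$ of actions, write
$$v=(\rho(a_i))_{i\le k},\qquad V=\tfrac{\delta^2}{n}I+\sum_i\psi(a_i)\psi(a_i)^{\top}.$$
The list *covers* $a$ if $\psi(a)^\top V^{-1}\psi(a)\le1$. It is *fresh* if no entry is covered by the list of its predecessors. Neither notion depends on $\theta^*$.

**Lemma 2.** *(a) If $S$ covers $a$, there is a vector $c(a)$, independent of $\theta^*$, with $\|c(a)\|_2\le1$ and $|\rho(a)-\langle c(a),v\rangle|\le\delta$.*

*(b) A fresh list has fewer than $\ell/2$ entries.*

*Proof.* (a) Let $y=V^{-1}\psi(a)$ and $c_i=\langle\psi(a_i),y\rangle$. Then
$$\psi(a)=\sum_ic_i\psi(a_i)+\tfrac{\delta^2}ny,\qquad \|c\|_2^2+\tfrac{\delta^2}n\|y\|_2^2\le1.$$
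The remainder $\frac{\delta^2}ny$ has norm at most $\delta/\sqrt n$. The claim follows because $\rho=\langle r,\psi\rangle$ for $r=(u^*,-1,-\theta^*/R)$, and $\|r\|_2\le\sqrt n$.

(b) Each entry multiplies $\det V$ by $1+\psi^\top V^{-1}\psi>2$ and adds at most $2$ to its trace. The inequality of arithmetic and geometric means gives $2^k\le(1+2k/\delta^2)^n$. For $k=\ell/2$, the right side is below $\delta^{-3n}\le2^{\ell/2}$, a contradiction. □

**A penalty for every agent.** A *drill* is a block of the following form. Its first half runs $\mathcal A$ from the beginning. Its second half starts with an empty list. While some change in $E$ has no covered action, it applies such a change and appends the agent's action to the list. Unused rounds apply $\Phi$. By Lemma 2(b), the list is finished in time.

Let $\beta$ be the agent's least loss in a drill, discounted from the start of the block. In a play attaining $\beta$, the final list has $\|v\|_1\le2\beta$ and covers an action of every change. Lemma 2(a) gives
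$$\omega\le2\beta+\delta.\tag{2}$$

**Reports.** The policy opens with a drill. Let $\Delta_0$ be the output of $\mathcal A$ in that drill.

A *report* $\mu=(\Delta^+,S,w)$ consists of a change $\Delta^+\in E$, a fresh list $S$ of some length $k$, and a vector $w\in\mathbb R^k$ with $\|w\|_2\le1$. It is *complete* if $S$ covers an action of every change in $E$. For each change, a complete report *predicts* a covered action $\hat a(\Delta)$ minimizing $\langle c(a),w\rangle$.

For a complete report, let $\Delta_\mu$ be the output of $\mathcal A$ when it is answered with these predictions, and let $c_\mu=c(\hat a(\Delta_\mu))$. For an incomplete report, let $\Delta_\mu=\Delta_0$ and $c_\mu=0$.

**The policy.** Let $T$ be the least multiple of $\ell$ such that
$$\chi:=\frac{4\ell\,\gamma^{T-4\ell}}{1-\gamma}\le\frac{\eta}{\ell^2}.$$
Then $80\ell^2\le T\le5\ell+\tau\ln(964\ell^5/\eta)\le\tau\ln(\ell^7/\eta)$. To *abort* is to finish the current block, run drills until round $T$, and settle on $\Delta_0$.

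**Algorithm 2**

- *Block 0.* Run a drill.
- *Block 1.* Apply the same sequence of changes. If the agent repeats all its decisions, abort. Otherwise, the first discrepancy gives a change and two decisions $x^0\ne x^1$.
- *Block 2.* Apply that change throughout, reading $x^0$ and $x^1$ as bits. If the decisions form a codeword, decode it to a report $\mu=(\Delta^+,S,w)$. Otherwise abort.
- *Block 3.* Apply the changes of $a_1,\dots,a_k$ in order, and then $\Delta^+$. Abort unless the agent takes all the listed actions.
- *Block 4.* Publicly draw index $i\le k$ with probability
$$q_i=\frac{2-w_i-\chi\,(c_\mu)_i}{4\ell}\in[0,1/\ell],$$
and no index with the remaining probability. If $i$ is drawn, apply the change of $a_i$ in the first round. The agent *refuses* if it does not then take $a_i$. Apply $\Delta^+$ in all other rounds.
- *Later blocks.* Run $14(\ell-k)$ drills. Then, until round $T$, run drills if the agent refused and apply $\Delta^+$ otherwise. Settle on $\Delta_\mu$.

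**The code.** Given block 0, let $F_\theta(\mu)$ be the least expected loss from block 3 onward, discounted to round 0, of an agent with parameters $\theta$ who takes the listed actions of $\mu$ in block 3. Write $F=F_{\theta^*}$.

Take a grid of $\lceil\delta^{-2}\rceil^d$ points such that every point of $[0,R]^d$ is within sup-distance $R\delta^2$ of one of them. Moving to that grid point changes each loss by at most $2\delta^2$, and hence changes $F_\theta(\mu)$ by at most $482\ell^2\delta^2\le\delta/4$. For each grid point $\theta$, select a report within $\delta/4$ of $\inf F_\theta$. Some selected report is then within $3\delta/4$ of $\inf F$, where the infimum is over all reports.

Give a string $y\in\{0,1\}^\ell$ the weight $\sum_{t<\ell}\gamma^ty_t\in[0,\ell]$. By the pigeonhole principle, some interval of length $\delta/8$ contains the weights of at least $2^\ell\delta^2\ge\lceil\delta^{-2}\rceil^d$ strings. We use such strings as the codewords of the selected reports. Whatever $\theta^*$ is, the losses of sending two codewords differ by at most $\delta/4$. Therefore an optimal play without an abort sends a report with
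$$F(\mu)\le\inf F+\delta.\tag{3}$$

*Proof of Theorem 2.* First suppose $\omega<3\delta$. From any history, responding myopically loses at most $\omega/(1-\gamma)\le723\ell^2\delta$. Every action in an optimal play thus has loss at most $723\ell^2\delta\le\eta$, so the run in block 0 is $\eta$-honest. If there is no abort, all the listed actions are taken. By Lemma 2(a), every covered action then has loss at most $723\ell^{5/2}\delta+\delta\le\eta$. So all predictions are $\eta$-best responses, and the theorem holds in this case.

Now suppose $\omega\ge3\delta$. By (2), $\delta\le\beta$ and $\omega\le3\beta$. The optimal loss from round $T$ onward is at most $\gamma^T\omega/(1-\gamma)\le\beta$. The report consisting of a favorite and the empty list shows that
$$\inf F\le(14\ell+1)\beta.\tag{4}$$

*Step 1: if an optimal play aborts, every decision in block 0 is a best response.* Let $B$ be the loss of this play in block 0. All blocks from block 4 until round $T$ are drills, so its total loss is at least
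$$B+\beta\sum_{4\le j<T/\ell}\gamma^{j\ell}.\tag{5}$$
The agent could instead play an optimal drill in block 0, repeat it in block 1, and play optimally afterward. This loses at most $\beta\sum_{0\le j<T/\ell}\gamma^{j\ell}+\beta$. Hence $B\le5\beta$, and every action in block 0 has loss at most $10\beta$.

Suppose one of these actions is not a best response. The agent can keep block 0 unchanged and correct that one decision in block 1, losing at most $5\beta$ there. Both signaling decisions then have loss at most $10\beta$, so block 2 loses at most $10\ell\beta$. By (4), the best selected report loses at most $(14\ell+2)\beta$. The total is at most $B+(24\ell+7)\beta$. But (5) is at least $B+(40\ell-2)\beta$, contradicting optimality.

It remains to treat an optimal play without an abort. Let $\mu$ be its report. Replacing $\Delta^+$ by a favorite does not increase $F$ and does not affect $\Delta_\mu$. We may therefore analyze a report that satisfies (3) and names a favorite.

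*Step 2: a formula for $F$.* Block 3 loses at least $\|v\|_1/2$, so (3) and (4) give $\|v\|_1\le(28\ell+4)\beta$.

Consider any report that names a favorite and has $\|v\|_1\le29\ell\beta$. Refusing turns at least $65\ell$ of the first $80\ell$ blocks from favorites into drills. This costs more than $32\ell\beta$, so the agent does not refuse. For all such reports,
$$F=\sum_{i=1}^k\gamma^{3\ell+i-1}v_i+\beta\sum_{j=5}^{4+14(\ell-k)}\gamma^{j\ell}+\frac{\gamma^{4\ell}}{4\ell}\Big[2\|v\|_1-\langle w,v\rangle+\chi\big(\rho(\Delta_\mu)-\langle c_\mu,v\rangle\big)\Big].\tag{6}$$
The term containing $\rho(\Delta_\mu)$ is the loss from round $T$ onward.

*Step 3: $S$ covers every best response to every change in $E$.* Otherwise, append an uncovered best response to $S$ and a zero to $w$. The new entry has loss at most $\omega\le3\beta$, so (6) still applies. Its first term rises by at most $3\beta$, and its second falls by at least $7\beta$. The bracket rises by at most $6\beta+\chi(3+58\ell)\beta\le7\beta$, so the third term rises by at most $\beta$. Thus $F$ falls by at least $3\beta>\delta$, contradicting (3). In particular, the report is complete.

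*Step 4: every prediction is an $\eta$-best response.* Let $s=\|v\|_2\le2\sqrt\ell$ and $z=\|v-sw\|_2$. Fix a change $\Delta$ with prediction $\hat a$ and best action $a^*$. Since $\langle c(\hat a)-c(a^*),w\rangle\le0$, Lemma 2(a) gives
$$\rho(\Delta)-\delta\le\rho(\hat a)-\delta\le\langle c(\hat a),v\rangle\le\langle c(a^*),v\rangle+2z\le\rho(\Delta)+\delta+2z.\tag{7}$$
It suffices to show that $2z+2\delta\le\eta$. This is immediate if $s=0$.

Otherwise, compare $\mu$ with the report that has $v/s$ in place of $w$. By (7), the quantity multiplying $\chi$ in (6) is at least $-2z-\delta$ for $\mu$, and at most $\delta$ for the other report. So (3) yields
$$s-\langle w,v\rangle\le\chi(2z+2\delta)+8\ell\delta\le2\chi z+10\ell\delta.$$
Since $\|w\|_2\le1$, we have $z^2\le2s(s-\langle w,v\rangle)\le4s\chi z+20s\ell\delta$. Hence
$$z\le4s\chi+\sqrt{20s\ell\delta}\le8\eta\ell^{-3/2}+7\eta\ell^{-7/4}\le\eta/4.$$
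As $\delta\le\eta/4$, the change $\Delta_\mu$ is the output of an $\eta$-honest run. □

We can now state the main convergence result.

**Theorem 3.** *Assume (A1) and (A2), and let $0<\eta\le\epsilon\sigma/4$. For every $\gamma\in(0,1)$ there is an $\eta$-correct policy with*
$$T\le\tau\ln(1/\eta)+O\big(\tau\log(dL)+d^3L^4\big).$$
*The term $d^3L^4$ can be omitted once $\tau\ge C_0d^2L^2$, for an absolute constant $C_0$.*

*Proof.* Let $\mathcal A$ be the method of Theorem 1(b). Since $\eta\le\epsilon/(2R)$, both $N$ and $\ell$ are $O(dL)$. If $\tau\ge120\ell^2$, apply Theorem 2.

Otherwise, use delays as in Haghtalab *et al.* [2022]. Follow each experiment by $W=\lfloor\tau\ln(2(\tau+1)/\eta)\rfloor$ rounds of $\Phi$, ignoring the decisions in those rounds. A response then affects future utility by at most $2\gamma^{W+1}/(1-\gamma)\le\eta$, so the run is $\eta$-honest. It takes $N(W+1)=O(d^3L^4)$ rounds. □

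Without convexity, Zhang *et al.* [2009a] give a packing bound that is exponential in $d$. A sufficiently patient agent lets us avoid it.

**Theorem 4.** *Let $0<\eta\le\epsilon\sigma/4$, and define $\ell=O(dL)$ by (1) with $N=1$. If $\tau\ge600\ell^7/\eta^2$, there is an $\eta$-correct policy with $T\le\tau\ln(\ell^7/\eta)$. None of (A1)–(A3) is needed.*

*Proof.* Take a finite $\epsilon/8$-net of $\mathcal I$ in the sup norm. Let $E$ contain $\Phi$ and, for each net point $\theta$ that has one, a change attaining $\mathcal G^\theta_\epsilon$. If $\mathcal G^*>-\infty$, the change of the net point nearest $\theta^*$ has value at least $\mathcal G^*$. At $\theta^*$, its best decision beats all others by at least $3\epsilon\sigma/8>\eta$. It therefore suffices to find a table with one $\eta$-best response for each change in $E$, and to settle on the entry of highest goal value. This is trivial unless some change in $E$ offers two decisions.

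Apply Lemma 1 as before. Now $J\ge4/\delta$, so $Z\ge2/\delta$. Add to $E$ a simulated change $\Delta^\dagger$ on which we never settle. It applies a change with at least two decisions $J$ times and passes on the pair $(x_0,x_j)$, where $j\ge1$ is drawn with probability $\gamma^j/(Z-1)$. We give this pair the utility $Z^{-1}u(x_0)+(1-Z^{-1})u(x_j)$, which is linear and normalized. The proof of Lemma 1 still applies, because the sequence is worth $Z\,\mathbb E_jQ(x_0,x_j)$. Altering $x_0$ changes the loss of the pair by at most $2/Z\le\delta$.

Run Algorithm 2, whose analysis does not use $\sigma$, with three modifications:

- Drills apply $\Delta^\dagger$ once in place of running $\mathcal A$.
- We choose $\Delta_0$ from a table of actions covered by the list of block 0.
- For a complete report, we choose $\Delta_\mu$ from the table of predictions.

If $\omega<3\delta$, whichever table is used consists of actions covered by actions that were taken. These are $\eta$-best responses as before.

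If $\omega\ge3\delta$, no optimal play aborts. Indeed, Step 1 would give $B\le5\beta$. The agent could then create a discrepancy by altering $x_0$ in the first round of block 1, with both signaling decisions having loss at most $6\beta$. Its total loss would be at most $B+(24\ell+8)\beta$, which is less than (5). Steps 2–4 are unchanged and show that the predictions are $\eta$-best responses. □

## 3 Application: Linear Programming Model

We now consider an agent who solves a linear program by choosing a vertex $x$ of a known polytope. After a change of sign and scale, its utility is $\langle\theta+\mathbf e+\Delta,x\rangle$, normalized as in Definition 2, where $\mathbf e$ is known.

The interested party has a target vertex $x_T$ and a polytope $D$ of changes admissible for it. The goal $\mathcal G(x_T,\cdot)$ is continuous and concave on $D$, with values in an interval of length $\Gamma$. All other pairs have value $-\infty$.

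A change induces $x_T$ $\epsilon$-robustly exactly when $\langle\theta+\mathbf e+\Delta,x_T-x\rangle\ge\frac\epsilon2\|x_T-x\|_1$ for every vertex $x$. These constraints are linear in $(\theta,\Delta)$, so (A2) holds whenever $\mathcal I$ is convex.

### 3.1 Inducing the Target Exactly

**Theorem 5.** *Assume (A1), that $\mathcal I$ is convex, and that $\mathcal G^*>-\infty$. For $\kappa>0$, let $\alpha=\min\{1,\kappa/\Gamma\}$, with $\alpha=1$ if $\Gamma=0$. Let $\eta=\alpha\epsilon\sigma/(8(d+1)^2)$. There is a policy with*
$$T\le\tau\ln(1/\eta)+O\big(\tau\log(dL)+d^6L^4\big)$$
*that in every optimal play settles on some $\Delta\in D$ for which $x_T$ is the unique best response and $\mathcal G(x_T,\Delta)\ge\mathcal G^*-\kappa$.*

*Proof.* We give a method with $N=O(d^2L)$ whose $\eta$-honest runs output such a change. Other runs are truncated at $N$ rounds. The argument for Theorem 3 then gives the bound.

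Define the concave margin $M(\Delta)=\min_{x\ne x_T}[u_{\theta^*}(\Delta,x_T)-u_{\theta^*}(\Delta,x)]\ge-2$, and let $m=\epsilon\sigma\le2$. Some $\Delta^*\in D$ has $M(\Delta^*)\ge m$. By concavity, $M\ge m/2$ on $D'=\Delta^*+\frac m8(D-\Delta^*)$. Theorem 1(b) supplies $\Delta_1\in D$ with $\mathcal G(x_T,\Delta_1)\ge\mathcal G^*$ and $M(\Delta_1)\ge-\eta$.

We next find a change with positive margin. Work in the affine hull of $D$, of dimension $k$; the case $k=0$ is trivial. Put $\lambda=1/(k+1)$. Maintain a polytope $K\supseteq D'$, initially $D$. Let $\hat\Delta$ be its centroid, and let $y_0,\dots,y_k$ span a largest simplex in $K$. Apply each change $p_i=(1-\lambda)\hat\Delta+\lambda y_i$.

If some $p_i$ elicits $x\ne x_T$, intersect $K$ with $\{\Delta:\langle\Delta-p_i,x_T-x\rangle\ge0\}$ and repeat. This keeps $D'$, because the advantage of $x_T$ over $x$ is at most $\eta<m/2$ at $p_i$. The point $p_i$ is the centroid of $(1-\lambda)K+\lambda y_i\subseteq K$. By Grünbaum's inequality, the cut removes at least a fraction $(1-\lambda)^k/e\ge e^{-2}$ of $K$. So after $O(k\log(8/m))$ cuts, every $p_i$ elicits $x_T$, and $M\ge-\eta$ on their convex hull.

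Let $\bar p$ be the average of the $p_i$. By maximality of the simplex, all points of $K$ have barycentric coordinates in $[-1,1]$. Hence $\bar p-\Delta^*=\sum_i\nu_iy_i$ with $\sum_i\nu_i=0$ and $|\nu_i|\le2$. For $t=\lambda^2/2$, the point
$$\bar p+t(\bar p-\Delta^*)=\sum_i(\lambda+t\nu_i/\lambda)\,p_i$$
lies in the convex hull of the $p_i$. Concavity gives $M(\bar p)\ge(tm-\eta)/(1+t)\ge2\eta/\alpha-\eta$.

Output $(1-\alpha)\Delta_1+\alpha\bar p$. Its margin is at least $\eta>0$, and its value is at least $\mathcal G^*-\alpha\Gamma\ge\mathcal G^*-\kappa$. □

### 3.2 A Lower Bound

**Theorem 6.** *Let $d\ge2$ and $0<\eta\le1/80$. There is a linear programming instance with three decisions, $R=\sigma=1$ and $\epsilon=4\eta$, satisfying (A2), with the following property. For every $\gamma$, any policy that is $\eta$-correct for all parameters satisfying (A1) has*
$$T\ge\tau\ln\frac1{80\eta}.$$

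*Proof.* Take $d=2$; further coordinates can be made irrelevant. Let $\mathcal I=[0,1]^2$ and $\mathbf e=0$. The vertices are $x_T=(0,\frac12)$ and $x^\pm=(\pm\frac12,0)$. The changes are $\Delta=(-p,0)$ for $p\in[0,1]$, and $\mathcal G(x_T,\cdot)=1$.

For parameters $(t,2\epsilon)$, which we call type $t$, the doubled utilities are $2\epsilon$ and $\pm(t-p)$. The choice $p=t$ shows that $\mathcal G^*=1$. Let $U(t)$ be $2(1-\gamma)$ times the optimal expected utility of type $t$ against the policy. The function $U$ is $1$-Lipschitz.

Put $h=5\epsilon$ and fix $t\in[h,1-h]$. Let $A(t')$ be the similarly scaled utility of type $t'$ when it follows an optimal strategy of type $t$ until round $T$ and takes $x_T$ afterward. The function $A$ is affine. Correctness gives $A(t)\ge U(t)-\gamma^T\epsilon/2$.

Type $t\pm h$ can follow the same strategy and then take $x^\pm$. With $p$ denoting the settled change,
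$$U(t\pm h)\ge A(t\pm h)+\gamma^T\big(\pm(t-\mathbb Ep)+h-2\epsilon\big).$$
Adding the two inequalities gives $U(t+h)-2U(t)+U(t-h)\ge\gamma^Th$.

Sum over $t=h,2h,\dots,(\lfloor1/h\rfloor-1)h$, which is at least $1/(10\epsilon)$ values. The left sides telescope to at most $2h$. Hence $\gamma^T\le20\epsilon=80\eta$. □

Theorems 3 and 6 determine the worst-case number of rounds as
$$(1+o(1))\,\tau\ln(1/\eta)$$
when $\eta\to0$, $\log d=o(\log(1/\eta))$ and $\tau\ge C_0d^2L^2$.

## 4 A Game-theoretic Interpretation

Algorithm 2 can be read as a direct mechanism implemented through environment changes. Time in a favorite environment, in place of drills, serves as money. The interested party never learns the exchange rate $\beta$. It does not need to, because (2) bounds the agent's preferences among environments in terms of that same rate.

The agent is paid to exhibit actions that span all its best responses, and a lottery over those actions scores its report. The correction $\chi c_\mu$ cancels the predicted effect of the final environment on the agent's utility. The remaining gain from misreporting is proportional to the error $z$, which is why a discount weight of order $\eta$, up to factors polynomial in $\ell$, suffices.

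## 5 Conclusion

We sharpened the logarithmic convergence theorem for environment design and extended it to forward-looking linear agents, with the optimal leading dependence on the horizon. The extension assumes commitment, a known discount factor and an exactly optimizing agent, and it bounds rounds rather than computation. For horizons below order $d^2L^2$, we improve on the delay method only through Theorem 1. It remains open whether $O((d+\tau)L)$ rounds always suffice, and whether our bounds can be attained in polynomial time or with an unknown discount factor.

## References

[Abbasi-Yadkori *et al.*, 2011] Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári. Improved algorithms for linear stochastic bandits. In *NIPS*, 2011.

[Amin *et al.*, 2013] K. Amin, A. Rostamizadeh, and U. Syed. Learning prices for repeated auctions with strategic buyers. In *NIPS*, 2013.

[Aumann and Maschler, 1995] R. Aumann and M. Maschler. *Repeated Games with Incomplete Information*. MIT Press, 1995.

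[Awerbuch and Kleinberg, 2008] B. Awerbuch and R. Kleinberg. Online linear optimization and adaptive routing. *Journal of Computer and System Sciences*, 74(1), 2008.

[Gneiting and Raftery, 2007] T. Gneiting and A. Raftery. Strictly proper scoring rules, prediction, and estimation. *Journal of the American Statistical Association*, 102, 2007.

[Grötschel *et al.*, 1988] M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[Grünbaum, 1960] B. Grünbaum. Partitions of mass-distributions and of convex bodies by hyperplanes. *Pacific Journal of Mathematics*, 10(4), 1960.

[Haghtalab *et al.*, 2022] N. Haghtalab, T. Lykouris, S. Nietert, and A. Wei. Learning in Stackelberg games with non-myopic agents. In *EC*, 2022. arXiv:2208.09407.

[Han *et al.*, 2023] M. Han, M. Albert, and H. Xu. Learning in online principal-agent interactions: The power of menus. arXiv:2312.09869, 2023.

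[Myerson, 1979] R. Myerson. Incentive compatibility and the bargaining problem. *Econometrica*, 47(1), 1979.

[Wu *et al.*, 2025] Y. Wu, X. Zhong, and Z. Yang. Learning to lead: Incentivizing strategic agents in the dark. arXiv:2506.08438, 2025.

[Zhang *et al.*, 2009a] H. Zhang, Y. Chen, and D. Parkes. A general approach to environment design with one agent. In *IJCAI*, 2009.

[Zhang *et al.*, 2009b] H. Zhang, D. Parkes, and Y. Chen. Policy teaching through reward function learning. In *EC*, 2009.

[Zuo, 2026] S. Zuo. The power of menus in dynamic pricing: Optimal regret and equivalence results. arXiv:2604.24093, 2026.
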